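# When Stacking Undoes Cross-Fitting: Limits of Split-Sample Inference with Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fitting permits inference on a trained model however slowly the model converges. Fava (2025) extends this principle to an ensemble estimator of treatment effect heterogeneity. It combines $A$ learners cross-fitted on $K$ folds, with weights cross-fitted on $L$ further folds. I determine how far the extension can go in experiments with bounded outcomes, treatment probability one half and no control variables.

First, I construct an experiment with a constant conditional average effect, and consistent learners, for which the t-statistic converges in probability to an explicit constant as the sample size and the number of repetitions grow. With the recommended four learners and three folds, and tercile groups, the constant is 2.01. The 95% interval then has limiting coverage zero. Second, in the same regime and under a lower bound on the noise, the smallest critical value valid for all learners has exact order $\sqrt{A(K+L)}$ for $A\ge2$.

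Third, let the number of repetitions be fixed, and let an ensemble of $A_n$ learners converge uniformly at a rate $\varepsilon_n\gg\sqrt{A_n\log n/n}$ to a predictor with a bounded density and a positive asymptotic variance for the estimator. The normal interval is valid for all such ensembles if and only if $A_n\varepsilon_n\to0$. The failure persists with population-optimal weights. Estimating the weights separately in each training fold removes the dependence on $A$.

## 1 Introduction

Researchers who search for heterogeneous treatment effects rarely want to commit to one machine learning algorithm. A convenient alternative is to compute out-of-fold predictions from several algorithms, combine them by regression, and test the combined prediction on the same data.

Fava (2025) turns this into an inference procedure, as an application of his central limit theorem for split-sample estimators. The procedure sorts individuals by the combined prediction, compares average effects in the top and bottom groups, and averages over many random splits. To guard against overfitting, it estimates the combination weights with a second split of the sample.

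That paper establishes validity of the normal interval when the number of learners is fixed and heterogeneity is detectable, with no condition on convergence rates. This leaves two questions:

(i) Is the interval valid when there is no heterogeneity? The paper claims no theorem here. Its simulations suggest that the interval is conservative for small configurations, and it recommends four learners and three folds.

(ii) Does the freedom from rate conditions survive when the number of learners grows?

The answer to both is no. To see the reason, consider one covariate $z$ and two learners. Let $u_k$ be the sum, over fold $k$, of the covariate times the transformed outcome, and let $u_\bullet=\sum_k u_k$. The first learner predicts $z$. The second fits a slope without fold $k$, so that up to scale it predicts $(u_\bullet-u_k)z$. Neither uses fold $k$. However,

$$u_\bullet\, z-(u_\bullet-u_k)\,z=u_k z. \tag{1.1}$$

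One pair of weights, $(u_\bullet,-1)$, reproduces the *in-sample* fit in every fold at once. The second split does not prevent this, because an observation left out of the weight regression still enters it through the predictions for other observations.

There are three main results.

- Theorem 3.1 gives an experiment without heterogeneity in which, with many repetitions, the recommended 95% interval excludes the truth with probability tending to one.
- Theorem 3.2 shows that, under a lower bound on the noise, a critical value of order $\sqrt{A(K+L)}$ is necessary and sufficient to protect against all learners. The second split is itself a source of bias.
- Theorem 4.1 treats ensembles that converge uniformly to a nondegenerate limit, at a rate $\varepsilon_n\gg\sqrt{A_n\log n/n}$, with a fixed number of repetitions. The worst-case bias has order $\sqrt{A_n\varepsilon_n}$ standard errors. Hence there is no rate-free theorem with a growing number of learners, however slowly that number grows.

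Section 2 describes the procedure. Sections 3 and 4 answer questions (i) and (ii). Section 5 gives a modification that needs no additional model fits, and Section 6 concludes. All proofs are in Appendix A.

### 1.1 Related Work

The estimand is the sorted group average treatment effect (GATES) of Chernozhukov et al. (2025). The closest result under the null is that of He and Yan (2026). They derive non-normal limits of cross-fitted GATES statistics with one learner and one partition, and in their two-fold example a 5% test has limiting size 8.82%. Lemma A.4 below is a Gaussian limit of the same type, extended to two layers of folds and many repetitions.

Fava (2026) corrects the variance for cross-fold correlation under a locality condition. Du et al. (2026) show that a multiple of $\sqrt K$ naive standard errors covers the cross-validated performance of any learner. In these three papers, the predictor tested on a fold does not depend on that fold's outcomes, so the difficulty is dependence between correctly centered statistics. With shared weights the statistics are not correctly centered, and repetition cannot average the error away.

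Stacking is due to Wolpert (1992) and Breiman (1996), and it is known that out-of-fold predictions can leak information. Tibshirani and Efron (2002) and Höfling and Tibshirani (2008) document this for pre-validation. The subtraction in (1.1) is the mechanism that Prokhorenkova et al. (2018) identify for leave-one-out target encoding. Example 1 also borrows the rare-outcome device of Bahadur and Savage (1956).

In double machine learning, Ahrens et al. (2024) propose sharing weights across folds when there are few learners relative to the sample size. Aradillas Fernandez et al. (2026) bound the resulting remainder for convex weights by the nuisance rate times $\sqrt{A\log n}$. The sufficiency half of Theorem 4.1 is an upper bound of the same kind. To my knowledge, the matching lower bound, the zero-coverage example and the order $\sqrt{A(K+L)}$ are new.

## 2 Setup

The observations $W_i=(Y_i,T_i,X_i)$, $i\le n$, are iid from $P$, with $|Y|\le1$. Treatment $T$ is Bernoulli$(1/2)$ and independent of $(X,Y(0),Y(1))$. Define

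$$S=2T-1,\qquad \xi=2SY.$$

Then $E[S\mid X]=0$, and $\tau(X)=E[\xi\mid X]$ is the conditional average treatment effect (CATE). I write $Pf$ for the expectation over a new observation with $f$ held fixed.

A *learner* is a measurable map, possibly depending on $n$, from a training sample to a function of $x$. The integers $K,L,J\ge2$ are fixed, and $n$ runs through multiples of $JKL$. One repetition of the ensemble procedure has four steps.

1. Split the sample at random into equal training folds $s_1,\dots,s_K$. Train $A$ learners outside $s_k$, and collect them in $\hat\eta_k(x)\in\mathbb R^A$. Put $\hat\tau_i=\hat\eta_k(X_i)$ for $i\in s_k$.
2. Split it again, independently, into equal calibration folds $s'_1,\dots,s'_L$. Outside $s'_\ell$, regress $\xi_i$ on $S_i$ and the centered vector $\hat\tau_i-\bar\tau$. Let $\hat\beta_\ell$ be the coefficient on the latter. In the cell $s_{k\ell}=s_k\cap s'_\ell$, the ensemble predictor is $\hat g_{k\ell}=\hat\beta_\ell'\hat\eta_k$.
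3. Sort each training fold by its ensemble predictions and cut it into $J$ equal groups. Let $G_j$ be the union of the $j$th groups.
4. Regress $\xi_i$ on $S_i$ and the indicators of $G_1,\dots,G_J$, obtaining coefficients $\hat\theta$ and $\hat\gamma_j$. Record $\hat\delta^{(m)}=\hat\gamma_J-\hat\gamma_1$ and its heteroscedasticity-robust standard error $\hat\sigma^{(m)}/\sqrt n$.

This is Algorithm 1 of Fava (2025) with an intercept and no further controls. I have multiplied each row of both regressions by $2S_i$, which changes neither the coefficients of interest nor their standard errors.

Ties are broken lexicographically by an independent uniform variable $X^0$, which I include in $X$. If the regression in step 2 is singular, any measurable solution may be used. If the one in step 4 is singular, $S$ is dropped.

Let $B_{jk\ell}$ be the set of covariate values that $\hat g_{k\ell}$ and the cutoffs of fold $k$ assign to group $j$. The data-dependent estimand is $\delta^{(m)}=\gamma_J-\gamma_1$, where

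$$\gamma_j=\frac{\sum_{k,\ell}|s_{k\ell}|\,P[\xi 1_{B_{jk\ell}}]}{\sum_{k,\ell}|s_{k\ell}|\,P[1_{B_{jk\ell}}]}. \tag{2.1}$$

When the CATE is constant, $\delta^{(m)}=0$. Let $\hat\delta$, $\delta$ and $\hat\sigma$ be the averages over $M$ independent repetitions, and let

$$t_n=\sqrt n\,(\hat\delta-\delta)/\hat\sigma .$$

The normal interval covers $\delta$ exactly when $|t_n|\le z_{1-\alpha/2}$. Two constants recur, with $\varphi$ the standard normal density:

$$\rho_J=\sqrt{2J}\,\varphi(z_{1-1/J})\le1,\qquad \mu_d=E|N(0,I_d)|\ge\sqrt{2d/\pi}.$$

## 3 Inference without Heterogeneity

### 3.1 Zero Coverage at the Recommended Tuning

**Example 1 (A rare stratum).** Let $p=A-1\ge1$. The covariates are $V\sim U(0,1)$ and $Z\sim N(0,I_p)$. With $q=V^{1/4}$, let $e=q$ with probability $1/(1+q)$ and $e=-1$ otherwise, and let $Z$ be independent of $(V,e)$. Set $Y(1)=-Y(0)=e/2$. Then $\xi=e$, the CATE is zero, and $\sigma_0^2=E\xi^2=4/5$.

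Let $R=\{v\le n^{-5/6}\}$. Put $w(v)=v^{1/4}$ on $R$ and $w(v)=1/n$ elsewhere. The $A$ learners predict

$$w(v)z_1,\ \dots,\ w(v)z_p,\qquad w(v)\{1_R(v)-c'z\},\qquad\text{where } c=\frac1{\sigma_0\sqrt n}\sum_{i\in\text{training}}\xi_iZ_i .$$

The distribution does not depend on $n$. The learners ignore the order of the training data, and they converge to the true CATE in $L_2(P)$ at rate $n^{-5/8}$.

**Theorem 3.1 (A constant t-statistic under the null).** *Fix $A,K,L,J\ge2$. In Example 1, if $M\to\infty$ at any rate as $n\to\infty$, then*

$$t_n\xrightarrow{P}\rho_J\,\mu_{A-1}\sqrt{K-1}.$$

For $A=4$, $K=3$ and $J=3$, the limit is

$$4\sqrt{6/\pi}\;\varphi(z_{2/3})\approx2.01>1.96 .$$

The 95% interval therefore has limiting coverage zero, for every $L$. The same holds for quartiles and quintiles, where the limits are about 2.03 and 2.00. With five folds and terciles the limit is about 2.84.

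The false finding is perfectly reproducible in the limit: researchers with different splits, or even different samples, obtain the same p-value. This contradicts no theorem of Fava (2025), and no simulation for the algorithms used there. It shows that his regularity conditions cannot justify the recommendation.

Example 1 is designed so that the rare stratum determines the weights. The next example shows that a bias growing with $\sqrt K$ needs no such design.

**Example 2 (Least squares).** Let $Z\sim N(0,I_{A-1})$. Let $Y(0)=Y(1)=\pm1/2$ with equal probabilities, independently of $Z$. The learners predict $z_1,\dots,z_{A-1}$ and the least squares fit of $\xi$ on $Z$.

**Proposition 3.1.** *Fix $A,K,L,J\ge2$ and let $M\to\infty$. In Example 2, for every $x>0$,*

$$\limsup_{n\to\infty}P\big(t_n\le\rho_J\mu_{A-1}\sqrt K-x\big)\le(3+\sqrt{2AL})^2/x^2 .$$

Here treatment affects nobody. Yet even with two learners, the limiting rejection probability approaches one as $K$ increases with $L$ and $J$ fixed.

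### 3.2 The Order of Valid Critical Values

One could keep the procedure and enlarge the critical value. Fix $0<\underline\sigma^2\le1/J$. Let $\mathcal P_0$ contain the distributions of Section 2, with covariates of any dimension, that have a constant CATE $\tau_0$ and satisfy

$$P\big(E[r^2\mid X]<\underline\sigma^2\big)\le1/J,\qquad r=\xi-\tau_0-2E[Y]S .$$

This condition keeps the standard error away from zero, and the examples of this section satisfy it. Given a sequence $M\to\infty$, let $c_\alpha$ be the infimum of all $c$ such that $\limsup_nP(|t_n|>c)\le\alpha$ for every $P\in\mathcal P_0$ and every choice of $A$ learners.

**Theorem 3.2 (Exact order of the critical value).** *There is a universal constant $C$ such that, for all fixed $A,K,L,J\ge2$ and $\alpha\in(0,1)$,*

$$\rho_J\max\big\{\mu_{A-1}\sqrt{K-1},\ \mu_A\sqrt{L-1}\big\}\ \le\ c_\alpha\ \le\ C\sqrt{\frac{J\,A(K+L)}{\alpha\,\underline\sigma^2}} .$$

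*The left side is at least $\rho_J\sqrt{A(K+L)/(3\pi)}$. The lower bound holds even among order-invariant learners with $L_2(P)$ error $O_P(n^{-1/2})$. The upper bound holds for every sequence $M$ and every rule for choosing $\hat\beta_1,\dots,\hat\beta_L$.*

The term in $L$ comes from the following example, in which the bias is negative.

**Example 3 (Rotated slopes).** Take outcomes as in Example 2. Let $Z$ be standard normal, with $A$ blocks $Z^{(a)}$ of even dimension $p_0$. Let $\Omega$ be a $p_0\times p_0$ orthogonal matrix with $\Omega'=-\Omega$. Learner $a$ predicts $n^{-1/2}(\Omega c^{(a)})'z^{(a)}$, where $c=n^{-1/2}\sum_{i\in\text{training}}\xi_iZ_i$.

In this example each learner's out-of-fold predictions are exactly orthogonal to $\xi$ in the full sample. Whatever association appears outside a calibration fold is therefore reversed inside it.

The upper bound also covers weights chosen to maximize the reported effect. So, up to constants, the prescribed calibration offers no more worst-case protection than choosing the $L$ weight vectors after seeing all outcomes.

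## 4 Inference with Many Learners

I now turn to ensembles with a nondegenerate limit. Let $P$ and $M$ be fixed, and let $A=A_n\ge2$. Consider sequences with

$$\varepsilon_n\to0,\qquad A_n\log n=o(n\varepsilon_n^2). \tag{4.1}$$

The second condition says that $\varepsilon_n$ is slower than the usual sampling error of $A_n$ estimated weights.

**Assumption 4.1.** *There is a function $\eta^*$ such that:*

*(i) $\eta^*(X)$ has a bounded density;*

*(ii) $\max_{k,\ell}\sup_x|\hat g_{k\ell}(x)-\eta^*(x)|\le\varepsilon_n$ with probability tending to one;*

*(iii) with $B_j^*$ the quantile groups of $\eta^*(X)$ and $\gamma_j^*=E[\xi\mid X\in B_j^*]$,*

$$\sigma_*^2=J^2\sum_{j\in\{1,J\}}P\big[(\xi-\gamma_j^*-2E[Y]S)^2\,1_{B_j^*}\big]>0 .$$

**Theorem 4.1 (Sharp threshold for the number of learners).** *Fix $K,L,J\ge2$ and $M$, and let (4.1) hold. Below, $N_n\rightsquigarrow N(0,1)$.*

*(a) Under Assumption 4.1, $\;t_n=N_n+O_P(\sqrt{A_n\varepsilon_n})+o_P(1)$.*

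*(b) There are a distribution $P$ and a constant $\kappa=\kappa(J,K)>0$ with the following property. For all sequences satisfying (4.1), some order-invariant learners satisfy Assumption 4.1 with $\eta^*=\tau$ and give*

$$t_n=N_n+(\kappa+o_P(1))\sqrt{(A_n-1)\varepsilon_n}+o_P(1).$$

*This remains true if every $\hat\beta_\ell$ is replaced by the infeasible minimizer of $\sum_kP(\tau-\beta'\hat\eta_k)^2$.*

*Hence the normal interval is asymptotically valid for all distributions and learners satisfying Assumption 4.1 if and only if $A_n\varepsilon_n\to0$.*

For any $A_n\to\infty$ with $A_n\log n=o(n)$, take $\varepsilon_n=A_n^{-1/2}+(A_n\log n/n)^{1/4}$. Part (b) then gives an ensemble that is uniformly consistent for the true CATE and has limiting coverage zero. At the familiar rate $\varepsilon_n=n^{-1/4}$, validity already fails with $n^{1/4}$ learners.

The infeasible weights are what an unlimited independent calibration sample would deliver. The bias therefore does not come from estimation error in the weights. It arises because weights shared across folds depend on all $K$ fitted models, and so on every observation.

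## 5 Calibrating within Folds

This diagnosis suggests a modification. In step 2, estimate separate weights $\hat\beta_{k\ell}$ from the observations in $s_k\setminus s'_\ell$, and set $\hat g_{k\ell}=\hat\beta_{k\ell}'\hat\eta_k$. No learner is refitted.

**Proposition 5.1.** *For the modified procedure, the upper bound of Theorem 3.2 holds with $KL$ in place of $A(K+L)$. If $M$ is fixed and Assumption 4.1 holds for some $\varepsilon_n\to0$, then $t_n\rightsquigarrow N(0,1)$ for every sequence $A_n$.*

The cost is that each weight vector is estimated from $K$ times fewer observations. Under the null, the modification removes the dependence on $A$, but I do not claim that it justifies normal critical values.

## 6 Conclusion

The rate-free guarantee for the ensemble estimator cannot be extended in either of two natural directions. Without heterogeneity, coverage can tend to zero at the recommended tuning, and protection against all learners requires critical values of order $\sqrt{A(K+L)}$. With a nondegenerate limit and under (4.1), the number of learners times the convergence rate must vanish.

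These are worst-case asymptotic statements. I have not determined the exact constant in Theorem 3.2, and I have not studied the more conservative pre-test interval that Fava (2025) also proposes.

## Appendix A: Proofs and Extra Definitions

Throughout, $C$ is a universal constant that may change between displays. The indices $k(i)$, $\ell(i)$ and $j(i)$ denote the two folds and the group of observation $i$.

### A.1 Preliminary Results

The first lemma is standard. It follows from van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1), whose symmetrization and chaining argument uses only independence.

**Lemma A.1.** *Let $O_1,\dots,O_N$ be independent, let $f$ be measurable, and let $\mathcal C$ be a class of sets with VC dimension at most $d\ge1$. Then*

$$E\sup_{B\in\mathcal C}\Big|\sum_i\big\{(f1_B)(O_i)-E(f1_B)(O_i)\big\}\Big|^2\le C\,d\sum_iEf(O_i)^2 .$$

The covariate values above a cutoff form a set $\{x:(\beta'\hat\eta_k(x),x^0)\succ(d,d^0)\}$ in lexicographic order. On any finite collection of points, this set agrees with $\{\beta'\hat\eta_k(x)+\epsilon x^0>d+\epsilon d^0\}$ for small $\epsilon>0$. I call such sets *halfspaces in* $\hat\eta_k$. Given $\hat\eta_k$, their VC dimension is at most $A+2$.

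**Lemma A.2.** *Let $\omega_i=\omega(W_i)$, with $|\omega|\le1$ and $E[\omega\mid X]=0$. For any learners and any rule for choosing $\hat\beta_1,\dots,\hat\beta_L$,*

$$E\Big(\sum_{i\in G_j}\omega_i\Big)^2\le C\,nA(K+L).$$

*Proof.* By taking differences, it suffices to treat unions $G_j\cup\dots\cup G_J$. Such a union equals $\{i:(i,\ell(i))\in B\}$ for some $B$ in the class $\mathcal C$ of sets

$$\{(i,\ell):\beta_\ell'\hat\tau_i+\epsilon X_i^0>d_{k(i)}\}.$$

This class depends only on the data and the training folds. It is defined by the signs of linear functions of $AL+K+1$ parameters, so its VC dimension is at most $AL+K+1$.

Generate the calibration folds by drawing iid uniform labels $\ell^*(i)$ and then changing a minimal number of them, symmetrically at random, to equalize the fold sizes. The resulting partition is uniform. Decompose $\sum_i\omega_i1_B(i,\ell(i))$ as

$$\sum_i\omega_i\{1_B(i,\ell(i))-1_B(i,\ell^*(i))\}+\sum_i\omega_i\Big\{1_B(i,\ell^*(i))-\frac1L\sum_\ell1_B(i,\ell)\Big\}+\frac1L\sum_{\ell,k}\sum_{i\in s_k}\omega_i1_B(i,\ell).$$

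I bound the $L_2$ norm of the supremum of each term over $B$.

- The first term is at most the number of changed labels, whose norm is at most $L\sqrt{n/L}$.
- For the second, Lemma A.1, given the data and training folds, yields $C\sqrt{n(AL+K+1)}$.
- The third is at most $\sum_k\sup_H|\sum_{i\in s_k}\omega_i1_H(X_i)|$, where $H$ ranges over affine halfspaces in $(\hat\eta_k(x),x^0)$. Lemma A.1, given the data outside $s_k$, yields $KC\sqrt{(A+2)n/K}$.

Adding the three bounds proves the lemma. ∎

Next I record the algebra of step 4. Let $\bar\xi_j$ and $\bar S_j$ be group means, and define

$$h_i=1\{i\in G_J\}-1\{i\in G_1\},\qquad \tilde S_i=S_i-\bar S_{j(i)},\qquad Q=\sum_i\tilde S_i^2 .$$

Then $\hat\theta=Q^{-1}\sum_i\tilde S_i\xi_i$, $\ \hat\gamma_j=\bar\xi_j-\hat\theta\bar S_j$, and

$$(\hat\sigma^{(m)})^2=\frac1n\sum_i\Big\{Jh_i-\frac nQ(\bar S_J-\bar S_1)\tilde S_i\Big\}^2\big(\xi_i-\hat\gamma_{j(i)}-\hat\theta S_i\big)^2. \tag{A.1}$$

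If $Q=0$, the terms involving $Q$ are absent. Otherwise $Q\ge2$. Since $\hat\theta$ is a weighted average of within-group slopes lying in $[-2,2]$, we have $|\hat\theta|\le2$, and the residuals are bounded by 8.

**Lemma A.3.** *Let the CATE be constant and $A$ be fixed. Then $E[n(\hat\delta^{(m)})^2]\le CJ^2A(K+L)$ and $\sup_nE(\hat\sigma^{(m)})^2<\infty$. Moreover,*

$$\sqrt n\,\hat\delta^{(m)}=\frac J{\sqrt n}\sum_ih_ir_i+o_P(1),\qquad(\hat\sigma^{(m)})^2=\frac{J^2}n\sum_ih_i^2r_i^2+o_P(1).$$

*Proof.* Since $\sum_ih_i=0$, we have $\hat\delta^{(m)}=(J/n)\sum_ih_i(\xi_i-\tau_0-\hat\theta S_i)$. Since $\sum_ih_i\tilde S_i=0$, (A.1) gives

$$(\hat\sigma^{(m)})^2\le64\{2J+n(\bar S_J-\bar S_1)^2/2\}.$$

Lemma A.2, applied to $(\xi-\tau_0)/4$ and to $S$, yields both moment bounds. It also shows that $\bar S_j$ and $\bar\xi_j-\tau_0$ are $O_P(n^{-1/2})$. Hence $Q/n\to1$, $\hat\theta\to2E[Y]$ and $\hat\gamma_j\to\tau_0$ in probability. The two expansions follow. ∎

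### A.2 Proofs and Extra Definitions of Section 3

In Examples 1–3, $Z\sim N(0,I_p)$ is independent of $\xi$, and $r=\xi$. With $\sigma_0^2=E\xi^2$, define

$$\mathbb G_{n,k\ell}f=\frac1{\sigma_0\sqrt n}\sum_{i\in s_{k\ell}}\xi_if(Z_i).$$

Let $\mathbb G_{k\ell}$ be independent centered Gaussian processes with covariance $E[f_1(Z)f_2(Z)]/(KL)$. Put

$$\mathbb G=\sum_{k,\ell}\mathbb G_{k\ell},\qquad \mathbb H_{k\ell}=\mathbb G_{k\ell}-\mathbb G/(KL),$$

so that $\mathbb H$ is independent of $\mathbb G$. Let $u_{k\ell}=\mathbb G_{k\ell}z\in\mathbb R^p$, $u_k=\sum_\ell u_{k\ell}$, $u_\bullet=\sum_ku_k$ and $u=(u_{k\ell})$. A subscript $n$ denotes sample versions.

Given nonzero vectors $b_{k\ell}$, define $d_k\ge0$ by $L^{-1}\sum_\ell\Phi(-d_k/|b_{k\ell}|)=1/J$, and set

$$h_{k\ell}(z)=1\{b_{k\ell}'z>d_k\}-1\{b_{k\ell}'z\le-d_k\},\qquad t_\infty=\sqrt{J/2}\,\sum_{k,\ell}\mathbb G_{k\ell}h_{k\ell}.$$

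**Lemma A.4.** *Suppose that, apart from $o_P(\sqrt n)$ observations and up to a positive factor common to all cells, the ensemble prediction in $s_{k\ell}$ is $b_{n,k\ell}'Z_i$. Suppose that $b_{n,k\ell}=b_{k\ell}(u_n)+o_P(1)$, where $b_{k\ell}(\cdot)$ is continuous and nonzero almost everywhere. If $M\to\infty$, then $t_n\rightsquigarrow E[t_\infty\mid\mathbb G]$, where $t_\infty$ uses $b_{k\ell}=b_{k\ell}(u)$.*

*Proof.* Fix $M_0$ repetitions. Their partitions cut the sample into $(KL)^{M_0}$ atoms, whose relative sizes converge to a common value. Given the partitions, the empirical processes of the atoms are independent. The functions $\xi z_a$ and $\xi1_H(z)$, with $H$ a halfspace, form a Donsker class.

Summing over atoms, the cell processes converge jointly to $\mathbb G/(KL)+\mathbb H^{(m)}_{k\ell}$, $m\le M_0$. Two cells from different repetitions share a fraction $(KL)^{-2}$ of the sample in the limit. Thus $\mathbb G,\mathbb H^{(1)},\dots,\mathbb H^{(M_0)}$ are uncorrelated, hence independent.

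By the Glivenko–Cantelli theorem for halfspaces, the rescaled outer cutoffs of fold $k$ are $\pm d_k(u_n)+o_P(1)$. Exceptional observations are negligible because $\xi$ is bounded. So are ties, since almost surely no hyperplane contains more than $p$ of the $Z_i$. The limit processes have $L_2$-continuous paths, and $(b,d)\mapsto1\{b'z>d\}$ is $L_2$-continuous at $b\ne0$.

Let $x^{(m)}=\sqrt n\,\hat\delta^{(m)}/(\sigma_0\sqrt{2J})$. By Lemma A.3 and continuous mapping, $(x^{(m)})_{m\le M_0}$ converges to copies of $t_\infty$ that are iid given $\mathbb G$. Their average tends to $E[t_\infty\mid\mathbb G]$ as $M_0\to\infty$.

The $x^{(m)}$ are iid given the data and have bounded second moments. So their averages over $M$ and over $M_0$ repetitions differ by $O(M_0^{-1/2})$ in $L_2$, uniformly in $n$ once $M\ge M_0$. By Billingsley (1999, Theorem 3.2), the average over $M$ repetitions converges in law to $E[t_\infty\mid\mathbb G]$.

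Finally, Lemma A.3 and the uniform law of large numbers for $\xi^21_H(z)$ give $\hat\sigma^{(m)}\to\sigma_0\sqrt{2J}$ in probability. The second-moment bound upgrades this to convergence in $L_1$, which passes to the average $\hat\sigma$. ∎

Let $\psi_{k\ell}=\sqrt{J/2}\,E_Z[Zh_{k\ell}(Z)]$. Gaussian regression on $u$ gives

$$t_\infty=\sum_{k,\ell}u_{k\ell}'\psi_{k\ell}+N,\qquad E[N\mid u]=0,\qquad EN^2\le1,\qquad\sum_{k,\ell}|\psi_{k\ell}|^2\le KL. \tag{A.2}$$

Both inequalities use $\sum_\ell E_Zh_{k\ell}^2=2L/J$, and the second also uses Bessel's inequality. In addition,

$$\sum_\ell b_{k\ell}'\psi_{k\ell}\ge\rho_J\sum_\ell|b_{k\ell}|. \tag{A.3}$$

To see this, note that the left side is $\sqrt{J/2}\sum_\ell E_Z[|b_{k\ell}'Z|1_{F_\ell}]$ with $F_\ell=\{|b_{k\ell}'Z|>d_k\}$. These events maximize that sum among all events with $\sum_\ell P(F_\ell)=2L/J$. The competitors $\{|b_{k\ell}'Z|>z_{1-1/J}|b_{k\ell}|\}$ give the right side.

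To compute the weights, let $I$ be the complement of $s'_\ell$ and $x_i=\hat\tau_i-\bar\tau$. With all sums over $I$, the weights solve $\Gamma\hat\beta_\ell=\Lambda$, where

$$\Gamma=\sum x_ix_i'-\frac{(\sum x_iS_i)(\sum x_iS_i)'}{|I|},\qquad\Lambda=\sum x_i\xi_i-\frac{(\sum x_iS_i)(\sum S_i\xi_i)}{|I|}. \tag{A.4}$$

In all three examples, $\sum\xi_i$ and $\sum S_i\xi_i$ are $O_P(\sqrt n)$.

**Proof of Theorem 3.1.**

*Step one: the weights.* In fold $k$, the last learner uses $c_k=u_{n,\bullet}-u_{n,k}=O_P(1)$. The expected number of observations in $R$ with $e_i=-1$ is at most $n\int_Rv^{1/4}dv=O(n^{-1/24})$. So, with probability tending to one, $\xi_i=w(V_i)$ for every observation in $R$.

The same integral gives $\sum_i|\hat\tau_i|=O_P(1)$. Hence the centering and the terms in $S$ contribute $O_P(n^{-1/2})$ to (A.4). The observations outside $R$ contribute $O_P(n^{-1})$ to $\Gamma$ and $O_P(n^{-1/2})$ to $\Lambda$.

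On $R$ we have $\hat\tau_i=w(V_i)f_k(Z_i)$, with $f_k(z)=(z',1-c_k'z)'$. Moreover $E[w^21_R]=\tfrac23n^{-5/4}$ and $E[w^41_R]=\tfrac12n^{-5/3}$. Put $a_n=\tfrac23|I|n^{-5/4}$, which has order $n^{-1/4}$. Sums of $w^21_R$ times fixed polynomials in $Z$ have standard deviation $O(n^{-1/3})=o(a_n)$. Therefore

$$\frac\Gamma{a_n}=\frac1K\sum_kE_Z[f_kf_k']+o_P(1),\qquad\frac\Lambda{a_n}=\frac1K\sum_kE_Z[f_k]+o_P(1).$$

The leading terms are the normal equations for minimizing

$$(1-\beta_A)^2+\frac1K\sum_k|\beta_{1:p}-\beta_Ac_k|^2 .$$

Let $\bar c=K^{-1}\sum_kc_k$ and $D=1+K^{-1}\sum_k|c_k-\bar c|^2$. The leading matrix has determinant $D\ge1$ and entries $O_P(1)$, so its inverse is $O_P(1)$. Solving gives

$$\hat\beta_\ell=(\bar c',1)'/D+o_P(1).$$

Only $O_P(n^{1/6})$ observations lie in $R$. Outside $R$, the ensemble predicts $n^{-1}(\hat\beta_{\ell,1:p}-\hat\beta_{\ell,A}c_k)'z$. Since $\bar c-c_k=u_{n,k}-u_{n,\bullet}/K$, Lemma A.4 applies with

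$$b_{k\ell}=b_k=\frac{u_k-u_\bullet/K}{1+K^{-1}\sum_{k'}|u_{k'}-u_\bullet/K|^2}.$$

*Step two: the limit.* The vectors $b_k$ are odd functions of $\mathbb H$ alone, and so are the functions $h_{k\ell}$ as elements of $L_2$. Write $\mathbb G_{k\ell}h_{k\ell}=\mathbb Gh_{k\ell}/(KL)+\mathbb H_{k\ell}h_{k\ell}$. By symmetry of $\mathbb H$, the first term has mean zero given $\mathbb G$. The second is independent of $\mathbb G$. Thus $E[t_\infty\mid\mathbb G]$ equals the constant $Et_\infty$.

Because $b_k$ does not depend on $\ell$, we have $\psi_{k\ell}=\rho_Jb_k/|b_k|$. The vector $u_k-u_\bullet/K$ is $N(0,(K-1)K^{-2}I_p)$, and $u_\bullet$ is centered and independent of $b_k$. By (A.2),

$$Et_\infty=\rho_J\sum_kE|u_k-u_\bullet/K|=\rho_J\,\mu_{A-1}\sqrt{K-1}.\qquad∎$$

**Weights in Examples 2 and 3.** Rescaling a learner by a nonzero constant does not change the ensemble. After rescaling, both examples have $\hat\eta_k(z)=(\mathsf R_k+o_P(1))'z$, where $\mathsf R_k$ is a $p\times A$ matrix depending continuously on $c_k=u_\bullet-u_k$, evaluated at $u_n$. In Example 2, $\mathsf R_k=[I_p,\,c_k]$. In Example 3, column $a$ of $\mathsf R_k$ is $\Omega c_k^{(a)}$ in block $a$ and zero elsewhere.

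The stacked $Kp\times A$ matrix $\mathsf R$ has full column rank almost everywhere. Let $\Pi$ be the projection onto its columns. Since $\bar\tau$ and $n^{-1}\sum x_iS_i$ are $O_P(n^{-1/2})$, (A.4) gives

$$\Gamma=\frac{|I|}K\{\mathsf R'\mathsf R+o_P(1)\},\qquad\Lambda=\sqrt n\Big\{\sum_k\mathsf R_k'(u_{n,k}-u_{n,k\ell})+o_P(1)\Big\}.$$

Define the stacked vectors $\mathbf u=(u_k)_k$ and $\zeta_\ell=(u_{k\ell}-u_k/L)_k$. The $\zeta_\ell$ sum to zero, are independent of $\mathbf u$, and each has law $N(0,\frac{L-1}{KL^2}I)$. Lemma A.4 applies with

$$(b_{k\ell})_k=(1-1/L)\,\Pi\mathbf u-\Pi\zeta_\ell. \tag{A.5}$$

Each $b_{k\ell}$ is nonzero almost surely, because $\mathsf R_k\ne0$ makes it a nonconstant Gaussian vector given $\mathbf u$.

**Proof of Proposition 3.1.** Since $\mathsf R_k(u_\bullet',-1)'=u_k$, we have $\Pi\mathbf u=\mathbf u$. By (A.5),

$$u_{k\ell}=\frac{b_{k\ell}}{L-1}+\frac L{L-1}(\Pi\zeta_\ell)_k+\big((I-\Pi)\zeta_\ell\big)_k .$$

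Substitute this into (A.2), and consider the three resulting sums.

- By (A.3) and $\sum_\ell b_{k\ell}=(L-1)u_k$, the first is at least $\rho_J\sum_k|u_k|$. This variable has mean $\rho_J\mu_{A-1}\sqrt K$ and variance at most one.
- By Cauchy–Schwarz, the second has $L_2$ norm at most $\frac L{L-1}\{KL\sum_\ell E|\Pi\zeta_\ell|^2\}^{1/2}=L\sqrt{A/(L-1)}\le\sqrt{2AL}$.
- Given $\mathbf u$ and all $\Pi\zeta_\ell$, the third is centered, with variance at most $\sum|\psi_{k\ell}|^2/(KL)\le1$.

Together with $EN^2\le1$, these give

$$\big\|(\rho_J\mu_{A-1}\sqrt K-t_\infty)_+\big\|_2\le3+\sqrt{2AL}.$$

By Jensen's inequality, the same bound holds with $E[t_\infty\mid\mathbb G]$ in place of $t_\infty$. Lemma A.4 and Markov's inequality complete the proof. ∎

**Proof of Theorem 3.2.**

*Step one: the upper bound.* Apply Lemma A.2 to $(r^2-E[r^2\mid X])/36$. With Lemma A.3 and the definition of $\mathcal P_0$, this gives

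$$(\hat\sigma^{(m)})^2=\frac{J^2}n\sum_ih_i^2E[r_i^2\mid X_i]+o_P(1)\ge J^2\underline\sigma^2\Big(\frac2J-\frac1J\Big)+o_P(1).$$

Thus $E(\sqrt J\,\underline\sigma-\hat\sigma^{(m)})_+\to0$, and $\hat\sigma\ge\sqrt J\,\underline\sigma-o_P(1)$ for any sequence $M$. Jensen's inequality and Lemma A.3 give $E[n\hat\delta^2]\le CJ^2A(K+L)$. Therefore

$$\limsup_nP(|t_n|>c)\le\frac{CJA(K+L)}{\underline\sigma^2c^2}.$$

*Step two: the lower bound.* Theorem 3.1 gives the first term in the maximum. For the second, consider Example 3. Antisymmetry of $\Omega$ implies

$$\sum_k\{\Omega(u_\bullet^{(a)}-u_k^{(a)})\}'u_k^{(a)}=0\quad\text{for each }a .$$

So $\Pi\mathbf u=0$, and $b_{k\ell}=-(\Pi\zeta_\ell)_k$.

Let $\mathcal F$ be generated by the processes $\mathbb G_k=\sum_\ell\mathbb G_{k\ell}$. The processes $\mathbb D_{k\ell}=\mathbb G_{k\ell}-\mathbb G_k/L$ are independent of $\mathcal F$, and $h_{k\ell}$ is odd in $\mathbb D$. Hence $E[\mathbb G_kh_{k\ell}\mid\mathcal F]=0$. Given $\mathcal F$ and all $\Pi\zeta_\ell$, the mean of $\sqrt{J/2}\,\mathbb D_{k\ell}h_{k\ell}$ is $(\Pi\zeta_\ell)_k'\psi_{k\ell}=-b_{k\ell}'\psi_{k\ell}$. By (A.3),

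$$E[t_\infty\mid\mathcal F]\le-\rho_J\sum_{k,\ell}E\big[|b_{k\ell}|\bigm|\mathcal F\big].$$

Put $\pi_*=\min_{k,a}|c_k^{(a)}|^2/\sum_{k'}|c_{k'}^{(a)}|^2$. The columns of $\mathsf R$ have disjoint supports, so $|b_{k\ell}|\ge\sqrt{\pi_*}\,|\Pi\zeta_\ell|$. Given $\mathcal F$, $|\Pi\zeta_\ell|$ has mean $\mu_A\sqrt{L-1}/(L\sqrt K)$. It follows that

$$E[t_\infty\mid\mathbb G]\le-\rho_J\,\mu_A\sqrt{L-1}\;E\big[\sqrt{K\pi_*}\bigm|\mathbb G\big].$$

As $p_0\to\infty$, the law of large numbers gives $K\pi_*\to1$ in probability. Since $K\pi_*\le1$, the last factor tends to one in $L_1$. By Lemma A.4, for any $c<\rho_J\mu_A\sqrt{L-1}$, a sufficiently large fixed $p_0$ gives $\liminf_nP(t_n<-c)>\alpha$.

The simplified lower bound follows from $\mu_d\ge\sqrt{2d/\pi}$ and $\max\{(A-1)(K-1),\,A(L-1)\}\ge A(K+L)/6$. ∎

### A.3 Proofs and Extra Definitions of Section 4

Write $\nu_{k\ell}f=n^{-1/2}\sum_{i\in s_{k\ell}}\{f(W_i)-Pf\}$.

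**Proof of Theorem 4.1(a).** Let $F$ be the distribution function of $\eta^*(X)$, which is Lipschitz. By Assumption 4.1(ii), with probability tending to one each cutoff is within $\varepsilon_n$ of the corresponding order statistic of the $\eta^*(X_i)$. At that order statistic, $F$ equals $j/J+O_P(n^{-1/2})$, and $n^{-1/2}=o(\varepsilon_n)$. So, with probability tending to one, all the sets $B_{jk\ell}\triangle B_j^*$ lie in a nonrandom set $\mathcal S_n$ of probability $O(\varepsilon_n)$.

It follows that $\bar S_j\to0$, $\hat\theta\to2E[Y]$, and $\hat\gamma_j,\gamma_j\to\gamma_j^*$ in probability. By (A.1), $\hat\sigma^{(m)}\to\sigma_*$ in probability.

Definition (2.1) and $E[S\mid X]=0$ give the identity

$$\sqrt n(\hat\gamma_j-\gamma_j)=J\sum_{k,\ell}\nu_{k\ell}\big[(\xi-\gamma_j-\hat\theta S)1_{B_{jk\ell}}\big].$$

Replacing $B_{jk\ell}$ by $B_j^*$ yields

$$\sqrt n(\hat\delta^{(m)}-\delta^{(m)})=\sigma_*N_n+J(\mathcal R_J-\mathcal R_1)+o_P(1), \tag{A.6}$$

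where

$$\mathcal R_j=\sum_{k,\ell}\nu_{k\ell}\big[(\xi-\gamma_j-\hat\theta S)(1_{B_{jk\ell}}-1_{B_j^*})\big].$$

Here $N_n$ is a standardized iid sum that does not depend on the splits.

For $j\in\{1,J\}$, $B_{jk\ell}$ is a halfspace in $\hat\eta_k$ or the complement of one. Apply Lemma A.1, given the folds and the data outside $s_k$, with $f=\omega1_{\mathcal S_n}$ for $\omega\in\{\xi,1,S\}$. This gives $\mathcal R_j=O_P(\sqrt{A_n\varepsilon_n})$. Averaging over the $M$ repetitions proves (a). ∎

**Proof of Theorem 4.1(b).** Let $V,Z\sim U(0,1)$ and a fair sign $e$ be independent. The covariates are $(V,Z)$, and $Y(1)=-Y(0)=(V+e)/2$. Then $\xi=V+e$, $\tau(x)=v$ and $E[Y]=0$.

Let $p=A_n-1$ and $\lambda=\varepsilon_n/3$. Divide $[0,1]$ into $p$ equal bins. Let $\phi_a(z)$ equal $1$ on the left half of bin $a$, $-1$ on its right half, and zero elsewhere. Let $\mathcal N$ be the set of $v$ within $2\lambda$ of $\{1/J,\,1-1/J\}$. For large $n$ its length is $\varpi\lambda$, where $\varpi=4$ if $J=2$ and $\varpi=8$ otherwise.

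The learners predict $\phi_1(z),\dots,\phi_p(z)$ and

$$v-\lambda\sum_a\chi_a\phi_a(z),\qquad\chi_a=\operatorname{sign}\sum_{i\in\text{training}}(\xi_i-V_i)\,\phi_a(Z_i)\,1\{V_i\in\mathcal N\}.$$

Write $\chi_{ka}$ for the value computed outside $s_k$, and define

$$\Delta_{ka}=\frac1K\sum_{k'}\chi_{k'a}-\chi_{ka},\qquad g_k(x)=v+\lambda\sum_a\Delta_{ka}\phi_a(z).$$

Then $|g_k-v|\le2\lambda$ and $\sum_k\Delta_{ka}=0$.

*Step one: the weights.* I show that

$$\max_{k,\ell}\sup_x|\hat g_{k\ell}(x)-g_k(x)|=o_P(\lambda), \tag{A.7}$$

which implies Assumption 4.1 with $\eta^*=\tau$.

The function $g_k$ is the last learner plus a combination of the others whose coefficients do not depend on $k$. So step 2 of the procedure is equivalent to a regression on $S$ and on centered versions of $g=g_{k(i)}(X_i)$ and the $\phi_a$. Denote the coefficients by $\theta$, $\beta_0$ and $\beta_a$. Then $\hat g_{k\ell}=\beta_0g_k+f$, where $f=\sum_{a=1}^p\beta_a\phi_a$.

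Let $E_I$ denote the average over the complement of $s'_\ell$, and let $r_n=\sqrt{p\log n/n}$. By (4.1), $r_n=o(\lambda)$. Bernstein's inequality and a union bound give, uniformly in $a$ and $k$,

$$pE_I[\phi_a^21_{s_k}]=1/K+O_P(r_n),\qquad pE_I[\phi_a\,\omega\,1_{s_k}]=O_P(r_n)\quad\text{for }\omega\in\{1,S,V,e\}.$$

These imply $E_I[(g-V)\omega]=O_P(r_n)$ for the same $\omega$. Since $\sum_k\Delta_{ka}=0$, they also imply $pE_I[\phi_ag]=O_P(r_n)$.

Let $b=\max_{1\le a\le p}|\beta_a|=\sup|f|$. The normal equation for $\beta_a$ is $\operatorname{Cov}_I(\phi_a,\ \xi-\theta S-\beta_0g-f)=0$. Multiplying it by $p$ gives

$$b\le O_P(r_n)\,(1+|\theta|+|\beta_0|+b).$$

The other two normal equations say that $(\theta,\beta_0-1)$ are the regression coefficients of $\xi-(g-E_Ig)-(f-E_If)$ on $(S,\,g-E_Ig)$. The Gram matrix of these regressors tends to $\operatorname{diag}(1,1/12)$. Since $\xi-g=e-(g-V)$, the cross-moments are $O_P(r_n+\lambda^2)+O(b)$. Hence

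$$|\theta|+|\beta_0-1|\le O_P(1)\,(r_n+\lambda^2+b).$$

The two displays give $b=O_P(r_n)$ and $\beta_0-1=O_P(r_n+\lambda^2)$, which proves (A.7).

The infeasible weights also satisfy (A.7). Indeed $P[\phi_a\tau]=0$ and $\sum_kP[\phi_ag_k]=0$, so they have $\beta_a=0$ and $\beta_0=1+O(\lambda^2)$. The rest of the proof uses only (A.7).

*Step two: the groups.* With $\Delta$ held fixed, $g_k-v$ has mean zero and is independent of $V$. Thus $P(g_k\le y)=y$ for $y\in[2\lambda,1-2\lambda]$. The sets $\{g_k\le y\}$ are halfspaces in the nonrandom features $(v,\phi_1,\dots,\phi_p)$. By Lemma A.1, the empirical distribution function of $g_k$ in fold $k$ has uniform error $O_P(\sqrt{p/n})=o_P(\lambda)$. With (A.7), the cutoffs are therefore $j/J+o_P(\lambda)$.

Let $y_1=1/J$, $y_J=1-1/J$, $\tilde B_{1k}=\{g_k\le y_1\}$ and $\tilde B_{Jk}=\{g_k>y_J\}$. The perturbation $g_k-v$ takes values in $\{i\lambda/K:|i|\le2K\}$. So, with probability tending to one, $B_{jk\ell}\triangle\tilde B_{jk}$ lies in a nonrandom union of $4K+1$ strips in $v$, of total probability $o(\lambda)$. By Lemma A.1, replacing $B_{jk\ell}$ by $\tilde B_{jk}$ changes $\mathcal R_j$ by $o_P(\sqrt{p\lambda})$.

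Now write

$$\xi-\gamma_j-\hat\theta S=e+(y_j-\gamma_j)+(V-y_j)-\hat\theta S .$$

The last two terms contribute $o_P(\sqrt{p\lambda})$ by Lemma A.1, because $|V-y_j|\le2\lambda$ on $\tilde B_{jk}\triangle B_j^*$ and $\hat\theta=o_P(1)$. For the first two terms the population centering vanishes, because $e$ is independent of the covariates and $P(\tilde B_{jk})=1/J$. With $D_{ji}=(1_{\tilde B_{jk(i)}}-1_{B_j^*})(X_i)$, we obtain

$$\mathcal R_j=\frac1{\sqrt n}\sum_ie_iD_{ji}+\frac{y_j-\gamma_j}{\sqrt n}\sum_iD_{ji}+o_P(\sqrt{p\lambda}).$$

*Step three: the bias.* Let $\phi=\sum_a\phi_a$ and $\epsilon_i=e_i\phi(Z_i)$. Let $\mathcal F$ be generated by the folds, the bins of the $Z_i$, the indicators $1\{V_i\in\mathcal N\}$ and the signs $\epsilon_i$. Then $\Delta$ is $\mathcal F$-measurable.

Given $\mathcal F$, the observations are independent and $\phi(Z_i)$ is a fair sign. If $V_i\notin\mathcal N$, then $D_{ji}=0$. If $V_i\in\mathcal N$, it is uniform on $\mathcal N$ and independent of that sign. For such an observation in fold $k$ and bin $a$,

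$$E[D_{Ji}\mid\mathcal F,\phi(Z_i)]=-E[D_{1i}\mid\mathcal F,\phi(Z_i)]=\Delta_{ka}\phi(Z_i)/\varpi .$$

Hence $E[D_{ji}\mid\mathcal F]=0$ and $E[e_i(D_{Ji}-D_{1i})\mid\mathcal F]=2\Delta_{ka}\epsilon_i/\varpi$. The normalized sums have conditional variance $O_P(\lambda)$. Therefore

$$\mathcal R_J-\mathcal R_1=\frac2{\varpi\sqrt n}\sum_{a,k}\Delta_{ka}\Xi_{ka}+o_P(\sqrt{p\lambda})+o_P(1),$$

where $\Xi_{ka}$ is the sum of $\epsilon_i$ over the observations in fold $k$ and bin $a$ with $V_i\in\mathcal N$.

Condition on the numbers of terms in these sums. The $\Xi_{ka}$ are then independent simple random walks, and $\chi_{ka}=\operatorname{sign}\sum_{k'\ne k}\Xi_{k'a}$. Since $\chi_{ka}\Xi_{ka}$ has mean zero,

$$E\sum_k\Delta_{ka}\Xi_{ka}=\frac1K\sum_kE\Big|\sum_{k'\ne k}\Xi_{k'a}\Big|=(1+o_P(1))\sqrt{\frac2\pi\cdot\frac{K-1}K\cdot\frac{n\varpi\lambda}p}.$$

This holds uniformly in $a$, because $n\lambda/p\gg\log n$ by (4.1). The sums for different $a$ are conditionally independent, with total variance $O_P(n\lambda)$. It follows that

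$$\mathcal R_J-\mathcal R_1=(1+o_P(1))\sqrt{\frac{8(K-1)}{\pi\varpi K}\,p\lambda}+o_P(1).$$

Substituting into (A.6) and averaging over repetitions proves (b), with

$$\kappa=\frac J{\sigma_*}\sqrt{\frac{8(K-1)}{3\pi\varpi K}} .$$

Finally, suppose $A_n\varepsilon_n\not\to0$. Along a subsequence the shift converges to a positive or infinite limit, and the coverage converges to a number below $1-\alpha$. ∎

### A.4 Proof of Proposition 5.1

In the modified procedure, $\hat g_{k\ell}$ is a function of the data outside $s_{k\ell}$. Given those data and the folds, the sets above a cutoff form a nested family, which has VC dimension at most one.

Apply Lemma A.1 in each cell. A sum of $\omega_i$ over such a set has $L_2$ norm at most $C\sqrt{n/(KL)}$. Adding over cells gives Lemma A.2 with $KL$ in place of $A(K+L)$. Lemma A.3 and the upper bound of Theorem 3.2 then follow as before.

For the second claim, enlarge $\varepsilon_n$ so that $\varepsilon_n\ge n^{-1/4}$. The derivation of (A.6) is unchanged. The same conditioning gives $\mathcal R_j=O_P(\sqrt{\varepsilon_n})=o_P(1)$, whatever the value of $A_n$. ∎
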